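\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ind}{\mathbb{I}}

\title{\bf Sharp Computational Limits of Model Averaging and Transfer Learning for Positive-Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model averaging can transfer knowledge from fully labeled, semi-supervised and positive-unlabeled (PU) sources to a target that lacks negative labels. Its optimality theory concerns the global minimizer of a non-convex Kullback--Leibler (KL) criterion. We determine what can be attained in polynomial time. Suppose that negative and positive cases are labeled with probabilities $h_0\le h_1<1$, and that $\mathrm{NP}\ne\mathrm{RP}$. For bounded logits, the best attainable ratio of KL risk to oracle risk is exactly the largest ratio of the pointwise divergence to its convex envelope. Without a fixed bound on the logits, asymptotically optimal weights can be computed if and only if $(1-h_0)^2\le 1-h_1$, which no PU target satisfies. We then find what each type of source is worth to a PU target. With $p$ covariates, oracle risk $\xi$, and effective sample sizes $n_+$ and $n_-$ for the two labels, maximum likelihood attains the rate $\xi+p/n_+$. Under the subexponential learning with errors assumption, the best polynomial-time rate over all predictors is $\sqrt\xi+\min\{\sqrt{p/n_+},\,p/n_-\}$. Both rates hold up to polylogarithmic factors for logits of polylogarithmic size. A fully labeled source of size $N$ is therefore worth about $N$ PU records statistically, but about $N^2/p$ computationally.
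\end{abstract}

\section{Introduction}\label{sec:intro}

Positive-unlabeled (PU) data arise when some positive cases are confirmed and no label is recorded for the rest, as with detected fraud or diagnosed disease. A standard approach models the hidden label by logistic regression and maximizes the likelihood of what was observed \citep{ward,song}. Small PU samples give poor fits. \citet{llf} therefore proposed to borrow from fully labeled, semi-supervised and PU sources by averaging their coefficient vectors. They proved that the Kullback--Leibler (KL) risk of their weights, divided by that of the best weights, tends to one. This carries a familiar form of optimality \citep{ando,hu} over to a non-canonical likelihood. They also suggested an extension to semi-supervised targets.

Two questions remain. First, the theory concerns the global minimizer of a non-convex criterion, so it does not say whether optimal weights can be found as the number of sources grows. Second, it compares weights only with one another, so it does not say how much a source of each type is worth. We answer both questions. In each case the answer comes from a computational obstacle that missing negative labels create.

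The closest statistical work is that of \citet{sdrb}, who compare the non-convex likelihood with an unbiased convex surrogate of the kind used by \citet{duplessis}. In fixed dimension they show that the likelihood eventually has a unique stationary point and that the surrogate is less efficient. Their results assume a correct model and treat the signal strength as a constant. For misspecified single-index models, efficient methods are known to reach the square root of the best squared error \citep{gollakota}.

On the computational side, fitting a sigmoid by least squares is NP-hard \citep{sima}, and for unbounded logits even constant-factor approximation is conditionally hard \citep{neuron}. These results give no exact ratio and do not involve the labeling mechanism. For halfspaces with symmetric label noise, \citet{rcn1,rcn2} showed that efficient statistical query algorithms need a sample size quadratic in the inverse accuracy, and asked for hardness results based on reductions. Their bounds cover restricted classes of algorithms and do not match the upper bounds in the margin or the dimension.

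This article makes three contributions.
\begin{itemize}
\item \textbf{The exact attainable ratio.} For every labeling mechanism and logit bound, we identify the smallest ratio of KL risk to oracle risk that a polynomial-time procedure can guarantee, and give a procedure that approaches it (Theorem~\ref{thm:ratio}).
\item \textbf{A threshold for weight optimality.} Asymptotically optimal weights can be computed exactly when the labeling probabilities satisfy $(1-h_0)^2\le1-h_1$. For a PU target, no finite ratio can be guaranteed (Theorem~\ref{thm:threshold}).
\item \textbf{The value of heterogeneous sources.} We find the optimal polynomial-time rate for any combination of the three data types and any degree of misspecification. The lower bound covers all predictors and persists when the logistic model is correct (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\end{itemize}

The proofs borrow several ideas. Our procedure starts from multicalibration \citep{hkrr} and its use for loss minimization \citep{omni}. Writing a two-prover game as a non-convex program goes back to \citet{feige} and \citet{bellare}. Our cryptographic construction adapts the rejection sampling with varying periods that \citet{massart} used for Massart noise; see also \citet{tiegel}.

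Section~\ref{sec:setup} gives the model and the procedure. Section~\ref{sec:weights} treats weight optimality, Section~\ref{sec:sources} treats the value of sources, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Supplementary Material at the end.

\section{Setting and Approach}\label{sec:setup}

\subsection{Model Setup}

A population is the law of $(x,y)\in\mathbb R^p\times\{0,1\}$. Write $\mu$ for the law of $x$, and put $q^*(x)=\Pr(y=1\mid x)$ and $\sigma(\eta)=e^\eta/(1+e^\eta)$. A domain with \emph{mechanism} $(h_0,h_1)$ reveals $y$ with probability $h_y$, whatever the value of $x$. Its records are independent pairs $(x,o)$ with $o\in\{1,0,?\}$. If $y=1$ has conditional probability $q$, then $o$ has conditional law
\[
\Pi(q)=\bigl(h_1q,\ h_0(1-q),\ \rho(q)\bigr),\qquad \rho(q)=(1-h_1)q+(1-h_0)(1-q).
\]
Setting $q=\sigma(x^\top\beta)$ gives all three likelihoods of \citet{llf}. Fully labeled data have $h_0=h_1=1$, PU data have $h_0=0$, and semi-supervised data lie in between. Their case-control correction adds a known offset, which we absorb into the linear predictor.

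The target has a fixed rational mechanism with $0\le h_0\le h_1<1$ and $h_1>0$. The order of $h_0$ and $h_1$ can be arranged by exchanging the classes, and if $h_1=1$ then every label can be deduced. Let $D$ denote KL divergence. For the target mechanism, define
\begin{equation}\label{eq:k}
\begin{aligned}
k(q,\eta)&=D\bigl(\Pi(q)\,\|\,\Pi(\sigma(\eta))\bigr)\\
&=\log(1+e^\eta)-h_1q\eta-\rho(q)\log\{1-h_0+(1-h_1)e^\eta\}+\text{terms free of }\eta .
\end{aligned}
\end{equation}
For any mechanism, the logarithm of each nonzero entry of $\Pi(\sigma(\eta))$ is $1$-Lipschitz in $\eta$. Hence $k(q,\cdot)$ is $1$-Lipschitz. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
D\bigl(\Pi(q)\,\|\,\Pi(q')\bigr)\ge 2h_1^2(q-q')^2 .
\end{equation}

The risk of a predictor $f:\mathbb R^p\to[0,1]$ is the out-of-sample divergence
\[
\KL(f)=\int D\bigl(\Pi(q^*(x))\,\|\,\Pi(f(x))\bigr)\,d\mu(x).
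\]
We write $\KL(\beta)$ when $f(x)=\sigma(x^\top\beta)$. The candidate coefficients form a rational polytope $\Theta$, given by its vertices or by linear inequalities, and the \emph{oracle risk} is $\xi_\Theta=\min_{\beta\in\Theta}\KL(\beta)$. Model averaging is the case in which $\Theta$ is the convex hull of transferred vectors $\beta^{(1)},\dots,\beta^{(M)}$, which we treat as fixed. We then write $\KL(w)$ for the risk of $\sum_mw_m\beta^{(m)}$.

\begin{condition}\label{c:size}
$\|x\|_\infty\le1$ on the support of $\mu$, and $\|\beta\|_1\le L$ on $\Theta$, where $L\ge1$.
\end{condition}

\begin{condition}\label{c:logit}
$|x^\top\beta|\le B$ for all $\beta\in\Theta$ and all $x$ in the support of $\mu$.
\end{condition}

Condition~\ref{c:size} fixes the scale, and $L$ may grow. Condition~\ref{c:logit} is analogous to Condition~7 of \citet{llf}. In computational statements the covariates are rational, and their bit length counts toward the input size. The letters $c$ and $C$ denote positive constants that may change from line to line.

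\subsection{The Calibrated Envelope Procedure}\label{sec:procedure}

Let $\underline k_B(q,\cdot)$ be the greatest convex minorant of $k(q,\cdot)$ on $[-B,B]$. It is natural to minimize $E\,\underline k_B(q^*(x),x^\top\beta)$. However, $q^*$ is unknown, and the envelope is nonlinear in $q$, so an unbiased estimate of the label cannot stand in for it. The procedure first builds a substitute for $q^*$. It has two parameters, a degree $r$ and an integer $J\ge2$.

\medskip\noindent\textbf{Step 1 (calibration).} Partition $[0,1]$ into intervals $I_1,\dots,I_J$ of equal length, and start from $f\equiv1/2$. A \emph{test} is a function $g(x)=\pm m(x)\ind\{f(x)\in I_j\}$, where $m$ is a monomial of degree at most $r$. In each round, use fresh records to estimate
\[
E\bigl[\{\ind(o=1)/h_1-f(x)\}g(x)\bigr]=E[(q^*-f)g]
\]
to accuracy $J^{-2}$ for every test. If some estimate exceeds $2J^{-2}$, replace $f$ by $f+J^{-2}g$, clipped to $[0,1]$. Stop when no estimate does, or after $J^4$ rounds. Let $\tilde q(x)$ be the midpoint of the interval that contains $f(x)$.

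\medskip\noindent\textbf{Step 2 (envelope fitting).} Minimize the average of $\underline k_B(\tilde q(x_i),x_i^\top\beta)$ over $\beta\in\Theta$, using fresh covariates $x_i$. With the envelopes computed on a grid, this is a linear program.

\section{Weight Optimality in Polynomial Time}\label{sec:weights}

\subsection{The Exact Ratio under Bounded Logits}

Fix a rational $B>0$. A procedure receives $\Theta$, $L$ and a tolerance $\tau\in(0,1)$. Its running time and its number of target records must be polynomial in the input size, $L$ and $1/\tau$. It \emph{attains the ratio} $\alpha$ if, whenever Conditions~\ref{c:size} and~\ref{c:logit} hold, it returns $\hat\beta\in\Theta$ such that
\[
\KL(\hat\beta)\le\alpha\,\xi_\Theta+\tau
\]
with probability at least $2/3$. Without the limit on time, uniform convergence shows that global maximum likelihood attains the ratio $1$. Define
\[
\alpha_B=\sup\left\{\frac{k(q,\eta)}{\underline k_B(q,\eta)}:\ q\in[0,1],\ |\eta|\le B,\ q\ne\sigma(\eta)\right\}.
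\]

\begin{theorem}\label{thm:ratio}
\begin{itemize}
\item[(i)] For every $\varepsilon>0$, the calibrated envelope procedure attains the ratio $\alpha_B+\varepsilon$, with $r$ depending only on $\varepsilon$, $B$ and the mechanism. On the same event, $\KL(\tilde q)\le(1+\varepsilon)\xi_\Theta+\tau$.
\item[(ii)] Unless $\mathrm{NP}=\mathrm{RP}$, no procedure attains a ratio $\alpha\in[1,\alpha_B)$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:ratio} reduces a question about all algorithms, designs and dimensions to a maximization in two real variables. The next result describes that maximum.

\begin{proposition}\label{prop:alpha}
The constant $\alpha_B$ is finite and nondecreasing in $B$. It equals $1$ if and only if
\begin{equation}\label{eq:convex}
\rho(\sigma(B))\ge(1-h_0)\sqrt{1-h_1}.
\end{equation}
For $B\ge1$ we have $\alpha_B\ge c/(h_0+B^{-1})$, where $c$ depends only on $h_1$.
\end{proposition}

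For a PU target, \eqref{eq:convex} reads $B\le\frac12\log\{1/(1-h_1)\}$. Beyond this value the best ratio exceeds one, and it grows at least linearly in $B$.

\subsection{The Threshold in the Labeling Probabilities}

We now turn to weights on the full simplex and drop Condition~\ref{c:logit}. A \emph{weight rule} maps the transferred vectors and $n$ target records to a weight vector $\hat w$. Put $\alpha_\infty=\sup_B\alpha_B$.

\begin{theorem}\label{thm:threshold}
Suppose that Condition~\ref{c:size} holds.
\begin{itemize}
\item[(i)] If $(1-h_0)^2\le1-h_1$, there is a polynomial-time weight rule with
\[
E\,\KL(\hat w)\le\xi_\Theta+CL\sqrt{\log(2M)/n}.
\]
In particular, $\KL(\hat w)/\xi_\Theta\to1$ in probability whenever the last term is $o(\xi_\Theta)$.
\item[(ii)] If $(1-h_0)^2>1-h_1$, then $\alpha_\infty>1$, and $\alpha_\infty=\infty$ when $h_0=0$. Suppose that $\mathrm{NP}\ne\mathrm{RP}$, and fix $\alpha\in[1,\alpha_\infty)$ and $\gamma>0$. For every polynomial-time weight rule there is a sequence of problems with
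\[
n\to\infty,\qquad \max(p,M,L,\xi_\Theta^{-1})\le n^\gamma,\qquad \max_mE(x^\top\beta^{(m)})^2\le C,
\]
along which $\Pr\{\KL(\hat w)/\xi_\Theta>\alpha\}\ge1/2$.
\end{itemize}
\end{theorem}

For example, if $36\%$ of positive cases are labeled, optimal weights can be computed when at least $20\%$ of negative cases are labeled, and not at any lower rate. When labels are rare, the critical value of $h_0$ is about $h_1/2$.

\begin{remark}
For $\gamma<1/5$, the hard problems satisfy the boundedness, moment and growth requirements in Conditions~2, 3 and~5 of \citet{llf}. There is no conflict with their Theorem~3.2, which concerns an exact minimizer. Theorem~\ref{thm:threshold} shows that those requirements do not make optimal weights computable.
\end{remark}

\section{The Value of Heterogeneous Sources}\label{sec:sources}

For fixed $B$, the last assertion of Theorem~\ref{thm:ratio}(i) shows that the obstacle can be avoided by leaving the logistic family. That obstacle also costs nothing when $\xi_\Theta=0$. We now show that once $B$ may grow slowly, a second obstacle appears. It affects every predictor, even under correct specification.

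In this section the target, indexed by $m=0$, is PU with mechanism $(0,h)$. Domain $m=0,\dots,M$ supplies $n_m$ records with known mechanism $(h_0^{(m)},h_1^{(m)})$. Put
\[
n=\sum_mn_m,\qquad n_+=\sum_mn_mh_1^{(m)},\qquad n_-=\sum_mn_mh_0^{(m)}.
\]

\begin{condition}\label{c:sources}
All domains sample the same population. For a constant $h_{\max}<1$, each domain has either $h_0^{(m)}=h_1^{(m)}$ or $h_0^{(m)}\le h_1^{(m)}\le h_{\max}$.
\end{condition}

The common population isolates the effect of labeling, and it only strengthens a lower bound. The restriction on mechanisms excludes PU sources in which an unlabeled record is almost certainly negative. Constants below depend only on $h$ and $h_{\max}$. For $\xi\in[0,1]$, and with $p/0=\infty$, define
\[
\psi=\sqrt\xi+\min\left\{\sqrt{\frac p{n_+}},\ \frac p{n_-}\right\}.
\]

\begin{theorem}\label{thm:upper}
Suppose that Conditions~\ref{c:size}--\ref{c:sources} hold, with $n\ge2$, $1\le B\le n$, $p\le n_+$ and $\xi_\Theta\le\xi$.
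\begin{itemize}
\item[(i)] A global maximizer of a PU likelihood, which ignores all negative labels, satisfies
\[
E\,\KL(\hat\beta)\le CB\left(\xi+\frac{p\log n}{n_+}\right).
\]
For $\Theta=[-1,1]^p$, no estimator has worst-case risk below $cp/n_+$, even when $B=1$ and $\xi=0$.
\item[(ii)] An estimator computed by convex minimization satisfies $E\,\KL(\hat\beta)\le CB^2\psi\log n$.
\end{itemize}
\end{theorem}

By part (i), negative labels affect the statistical rate by at most a factor of order $B\log n$. They enter only the rate in part (ii). To show that this second rate is the true limit for efficient methods, we use the learning with errors (LWE) assumption.

Let $s$ be uniform on $\{\pm1\}^\lambda$. An LWE sample is a pair $(a,b)$, where $a$ is uniform on $[0,1)^\lambda$ and $b=s^\top a+e\bmod1$, with independent noise $e\sim N(0,\lambda^{-2})$. In a null sample, $b$ is uniform and independent of $a$. Real inputs are read to $\lambda^2$ bits.

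\begin{condition}\label{c:lwe}
For all large $\lambda$, no circuit of size $T(\lambda)$ distinguishes LWE samples with a common $s$ from null samples with advantage $1/3$. This holds either (a) for every polynomial $T$, or (b) for $T(\lambda)=2^{\lambda^{c_0}}$ with some $c_0\in(0,1)$.
\end{condition}

Condition~\ref{c:lwe} follows from the corresponding hardness of standard LWE \citep{regev} by the reductions of \citet{micciancio} and \citet{gvv}. See Section~2 of \citet{massart} for this formulation. Under (a), set $\Lambda=\lfloor n^\gamma\rfloor$ for any fixed $\gamma\in(0,1/4)$. Under (b), set $\Lambda=\lceil(\log n)^{30/c_0}\rceil$.

A polynomial-time procedure may now see the raw records of every domain. It may return any predictor $\hat f$ that can be evaluated in polynomial time.

\begin{theorem}\label{thm:lower}
Suppose that Conditions~\ref{c:sources} and~\ref{c:lwe} hold, and fix a polynomial-time procedure. For all large $n$, all domain sizes and mechanisms, all $p$ with $\Lambda\le p\le n_+$ and all $\xi\in[0,1]$, there is a population with $\|x\|_1\le1$ such that, for $\Theta=[-\Lambda,\Lambda]^p$,
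\[
\xi_\Theta\le\xi\qquad\text{and}\qquad E\,\KL(\hat f)\ge\psi/\Lambda .
\]
This remains true if the procedure is given $O(\log n)$ bits of information about the population, such as the class prior to inverse polynomial accuracy.
\end{theorem}

These populations satisfy Condition~\ref{c:logit} with $B=\Lambda$, so Theorems~\ref{thm:upper}(ii) and~\ref{thm:lower} match up to powers of $\Lambda$. We note three consequences, ignoring such factors.

First, under correct specification, a fully labeled source of size $N\ge p$ gives an efficient method the same worst-case risk as $N^2/p$ PU records. It improves the rate of a PU target once $N$ exceeds $\sqrt{pn_0}$. A PU source must have size at least of order $n_0$ to do so. A semi-supervised source already helps once $n_mh_0^{(m)}$ exceeds $\sqrt{pn_0}$.

Second, the gap is present in model averaging with few sources. Take $p=\Lambda$ and the $2\Lambda$ transferred vectors $\pm\Lambda^2e_j$, whose convex hull contains the cube. Consider populations for which some weighted average is exactly correct. From $n$ PU records, globally optimized weights have risk $n^{-1}$, whereas every polynomial-time predictor has worst-case risk at least $n^{-1/2}$.

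Third, misspecification of size $\xi$ costs an efficient method $\sqrt\xi$, even if every label is revealed to it.

\begin{remark}
The lower bound applies a fortiori when privacy allows only coefficients to be exchanged. Conversely, the best single domain can compute the convex estimator by itself and transmit its coefficients. This loses at most a factor $M+1$ in the rate.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Missing negative labels limit KL-based transfer in two ways. They make optimal weighting hard, with the exact ratio $\alpha_B$ and the threshold $(1-h_0)^2=1-h_1$. For strong signals they also replace the statistical rate by its square root, and sources with negative labels remove the estimation part of that loss.

The computational lower bounds are conditional on standard complexity assumptions and concern worst-case designs. They leave room for faster methods under, for example, Gaussian covariates. The exponent of the running time in Theorem~\ref{thm:ratio}(i) depends on $B$ and $\varepsilon$. When $h_0>0$ and the threshold is violated, we do not know whether ratios close to $\alpha_\infty$ are attainable without a logit bound.

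\appendix
\section{Supplementary Material: Proofs}

\subsection{Proof of Proposition~\ref{prop:alpha}}

Enlarging $B$ lowers the envelope and enlarges the range of $\eta$, so $\alpha_B$ is nondecreasing.

For $|\eta|\le B$, the $\chi^2$ bound on KL divergence and \eqref{eq:pinsker} show that $k(q,\eta)$ is within constant factors of $\{q-\sigma(\eta)\}^2$. Let $\bar\eta\in[-B,B]$ minimize $|q-\sigma(\bar\eta)|$. Then
\[
|q-\sigma(\eta)|=|q-\sigma(\bar\eta)|+|\sigma(\bar\eta)-\sigma(\eta)|.
\]
Thus $k(q,\cdot)$ is within constant factors, uniformly in $q$, of the convex function $\{|q-\sigma(\bar\eta)|+|\eta-\bar\eta|\}^2$. Hence $\alpha_B<\infty$.

We have $\alpha_B=1$ exactly when every $k(q,\cdot)$ is convex on $[-B,B]$. Differentiating \eqref{eq:k} gives
\begin{equation}\label{eq:hessian}
\partial_\eta^2k(q,\eta)=\sigma'(\eta)\left\{1-\frac{(1-h_0)(1-h_1)\rho(q)}{\rho(\sigma(\eta))^2}\right\}.
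\end{equation}
Since $\rho$ is nonincreasing, the expression in braces is smallest at $q=0$ and $\eta=B$. This gives \eqref{eq:convex}.

Finally, let $B\ge1$. We have $k(1/2,0)=0$, $k(1/2,1)\ge c$ and $k(1/2,B)\le h_0B/2-\log(1-h_1)$. Convexity gives $\underline k_B(1/2,1)\le k(1/2,B)/B$, and the lower bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}(i)}

\emph{Calibration.} By Hoeffding's inequality, polynomially many records make all estimates in Step~1 accurate with probability at least $5/6$. On this event each update uses a test with $E[(q^*-f)g]\ge J^{-2}$ and $|g|\le1$. It therefore lowers $E(q^*-f)^2$ by at least $J^{-4}$, and clipping cannot increase that quantity. The initial value is at most $1/4$, so the algorithm stops before the limit on rounds. At that point $|E[(q^*-f)g]|\le3J^{-2}$ for every test. Since $|f-\tilde q|\le1/(2J)$, every monomial $m$ of degree at most $r$ satisfies
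\begin{equation}\label{eq:cal}
\sum_{j=1}^J\bigl|E[(q^*-\tilde q)\,m\,\ind\{f\in I_j\}]\bigr|\le4/J .
\end{equation}

\emph{A decomposition with multiplicative error.} Put $\eta=x^\top\beta$ and $\tilde\eta=\sigma^{-1}(\tilde q(x))$, and define
\[
U(t)=h_1t+(h_0-h_1)\log\{1-h_0+(1-h_1)e^t\}.
\]
By \eqref{eq:k},
\begin{equation}\label{eq:three}
k(q^*,\eta)=k(q^*,\tilde\eta)+k(\tilde q,\eta)+(\tilde q-q^*)\{U(\eta)-U(\tilde\eta)\}.
\end{equation}
Fix $\varepsilon'\in(0,1/2)$. Choose a polynomial $V$ such that $W=U-V$ satisfies $|W'|\le4h_1^2\sigma'(B)\varepsilon'$ on $[-B,B]$, and let $r$ be its degree. Let $\bar\eta$ be $\tilde\eta$ clipped to $[-B,B]$. Split
\[
U(\eta)-U(\tilde\eta)=\{V(\eta)+W(\bar\eta)-U(\tilde\eta)\}+\{W(\eta)-W(\bar\eta)\}.
\]

In the first part, $V(x^\top\beta)$ is a combination of monomials whose coefficients have $\ell_1$ norm at most $CL^r$. The remaining terms are constant on each set $\{f\in I_j\}$. They are bounded by $C\log J$, because $|\tilde\eta|\le\log(2J)$. By \eqref{eq:cal}, the first part contributes at most $\zeta=C(L^r+\log J)/J$ in absolute value to the expectation of \eqref{eq:three}.

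For the second part, note that $\sigma'(B)|\eta-\bar\eta|\le|\sigma(\eta)-\tilde q|$. Hence \eqref{eq:pinsker} gives
\[
|\tilde q-q^*|\,|W(\eta)-W(\bar\eta)|\le4h_1^2\varepsilon'|\tilde q-q^*|\,|\sigma(\eta)-\tilde q|\le\varepsilon'\{k(q^*,\tilde\eta)+k(\tilde q,\eta)\}.
\]
Writing $S(\beta)=\KL(\tilde q)+E\,k(\tilde q(x),x^\top\beta)$, we have shown that
\begin{equation}\label{eq:pyth}
|\KL(\beta)-S(\beta)|\le\varepsilon'S(\beta)+\zeta\qquad\text{for all }\beta\in\Theta .
\end{equation}

\emph{Envelope fitting.} The envelopes are convex and $1$-Lipschitz. By symmetrization and contraction, the expected uniform error of the empirical objective from $n'$ covariates is $O(L\sqrt{\log(2p)/n'})$, up to a term free of $\beta$. So, with polynomially many covariates and grid points, Step~2 returns a $\zeta$-minimizer $\hat\beta$ of $E\,\underline k_B(\tilde q(x),x^\top\beta)$ with probability at least $5/6$.

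Since $\underline k_B\le k\le\alpha_B\underline k_B$ and $\KL(\tilde q)\ge0$, we get $S(\hat\beta)\le\alpha_B\{\min_\Theta S+\zeta\}$. By \eqref{eq:pyth},
\[
\KL(\tilde q)\le\min_\Theta S\le\frac{\xi_\Theta+\zeta}{1-\varepsilon'},\qquad
\KL(\hat\beta)\le\frac{1+\varepsilon'}{1-\varepsilon'}\,\alpha_B\,\xi_\Theta+C\zeta .
\]
Take $\varepsilon'$ small and $J$ polynomial in $L^r/\tau$. \qed

\subsection{Proofs of Theorems~\ref{thm:ratio}(ii) and~\ref{thm:threshold}}

We use the hardness of Label Cover \citep{almss,raz}. An instance is a bipartite graph on $N$ vertices, with a map $\pi_e:[R]\to[R]$ for each edge $e=(u,v)$. An assignment $(a_v)$ of symbols to vertices satisfies $e$ if $\pi_e(a_u)=a_v$. In a \emph{yes} instance, some assignment satisfies every edge. In a \emph{no} instance, every assignment satisfies at most a fraction $\delta$ of the edges. For every $\delta>0$ there is a constant $R$ for which distinguishing the two is NP-hard.

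For a family $P=(P_v)$ of probability vectors on $[R]$, let
\[
\val(P)=E_e\langle\pi_eP_u,P_v\rangle,
\]
where $e=(u,v)$ is a uniform edge and $\pi_eP_u$ is the image law. This is the expected fraction of edges satisfied by independent symbols drawn from $P$. Thus $\val(P)>\delta$ is an efficiently checkable certificate of a yes instance. Call $P$ \emph{consistent} if $\pi_eP_u=P_v$ for every edge. In that case $\val(P)=E_e\|P_v\|_2^2$.

Let $1\le\alpha<\alpha_B$. By the definition of the envelope, there are $q\in[0,1]$ and a law $\nu$ on two points of $[-B,B]$, with mean $t$, such that
\[
\kappa=\int k(q,\eta)\,d\nu(\eta)\qquad\text{satisfies}\qquad\Delta=k(q,t)-\alpha\kappa>0 .
\]
By continuity we may take $q$ and $\nu$ rational. Choose $\delta$ with $B\sqrt\delta<\Delta/2$.

Let $F\in[-B,B]^R$ have independent coordinates with law $\nu$, independent of $e$, and put $G(P)=E\,k(q,\langle F,P_v\rangle)$. Given $e$, the variable $\langle F,P_v\rangle$ has mean $t$ and variance at most $B^2\|P_v\|_2^2$. Jensen's inequality and the Lipschitz property give, respectively,
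\begin{equation}\label{eq:G}
G(P)\ge\underline k_B(q,t)>0,\qquad G(P)\ge k(q,t)-B\bigl(E_e\|P_v\|_2^2\bigr)^{1/2}.
\end{equation}
In a yes instance, the point masses at a satisfying assignment form a consistent family with $G(P)=\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}(ii)]
Let $\Theta=\{BP:P\text{ consistent}\}\subset\mathbb R^{NR}$. If it is empty, answer no. Otherwise let $x$ equal $F/B$ in the block of $v$ and zero elsewhere, and let $q^*\equiv q$. This population can be sampled efficiently. It satisfies Conditions~\ref{c:size} and~\ref{c:logit}, and $\KL(BP)=G(P)$.

Run a procedure that attains the ratio $\alpha$, with a constant $\tau\le\Delta/2$. On a yes instance, with probability at least $2/3$, it returns a consistent family with $G(P)\le k(q,t)-\Delta/2$. By \eqref{eq:G}, this family has $\val(P)>\delta$, which is impossible on a no instance. Hence $\mathrm{NP}=\mathrm{RP}$.
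\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) Since $1-h_1\le\rho\le1-h_0$, formula \eqref{eq:hessian} shows that $\KL(w)$ is convex. The negative log-likelihood of a single record need not be convex. Its gradient in $w$ is nevertheless unbiased for $\nabla\KL(w)$, and has supremum norm at most $L$.

Run the exponentiated gradient method on these gradients, in one pass. Its regret for the linearized losses is at most $CL\sqrt{n\log(2M)}$; see \citet{njls}. Taking expectations and using the convexity of $\KL$ gives the stated bound for the average iterate. Markov's inequality gives the convergence of the ratio.

(ii) As $B\to\infty$, the left side of \eqref{eq:convex} tends to $1-h_1$. Proposition~\ref{prop:alpha} therefore gives the assertions about $\alpha_\infty$. Choose an integer $B$ with $\alpha<\alpha_B$ and use the objects constructed above. We enforce consistency through the data.

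Index $M=NR$ weights by vertices and symbols, and let $w_v$ be the block of vertex $v$. The family $(Nw_v)$ is a consistent family of probability vectors exactly when $A=N+R\cdot\#\{\text{edges}\}$ linear equations hold. Because the weights sum to one, these can be written as $c_j^\top w=0$ with $\|c_j\|_\infty\le N$.

Put $p=M$, $L=NB$, $\beta^{(m)}=Le_m$ and $\omega=1/(AN^3)$. With probability $1-\omega$, let $Lx=c_j/N$ for a uniform $j$, and let $y$ be a fair coin. With probability $\omega$, let $Lx$ equal $NF$ in the block of $v$ and zero elsewhere, and let $y$ have mean $q$. We append to $x$ an indicator of which case occurred, with coefficient zero in every $\beta^{(m)}$; this raises $p$ by one. Then $E(x^\top\beta^{(m)})^2\le1+B^2$, and
\[
\KL(w)=\frac{1-\omega}{A}\sum_jk(1/2,c_j^\top w/N)+\omega\,E\,k(q,\langle F,Nw_v\rangle).
\]

Suppose that $\KL(w)\le\alpha\kappa\omega$. Since $k(1/2,\eta)\ge c\eta^2$ for $|\eta|\le1$, we get $\max_j|c_j^\top w|=O(N^{-1/2})$. Let $P_v$ be $w_v$ normalized to sum to one. Both $\|Nw_v-P_v\|_1$ and $\|\pi_eP_u-P_v\|_1$ are then uniformly $o(1)$ as $N\to\infty$. Consequently
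\[
G(P)\le\KL(w)/\omega+o(1),\qquad\val(P)\ge E_e\|P_v\|_2^2-o(1).
\]
By \eqref{eq:G}, for large $N$ we have $\val(P)>\delta$ and $\KL(w)\ge c\omega$.

On a yes instance it follows that $c\omega\le\xi_\Theta\le\kappa\omega$, and that any $w$ with $\KL(w)\le\alpha\xi_\Theta$ yields a certificate. Let $n$ be a fixed power of the instance size, large enough that $\max(p,M,L,\xi_\Theta^{-1})\le n^\gamma$. If the rule found such a $w$ with probability above $1/2$ on all but finitely many yes instances, we would have $\mathrm{NP}=\mathrm{RP}$. The infinitely many exceptions form the required sequence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ and $d^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$. We use the inequalities
\[
2H^2(P,Q)\le D(P\|Q)\le2H^2(P,Q)\bigl(2+\log\|dP/dQ\|_\infty\bigr)
\]
\citep[Lemma~7.23]{massartbook}. For the target mechanism, the likelihood ratio is at most $\max\{1+e^B,(1-h)^{-1}\}$. Writing $q_\beta(x)=\sigma(x^\top\beta)$, we obtain
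\begin{equation}\label{eq:hel}
c\,d^2(q^*,q_\beta)\le\KL(\beta)\le CB\,d^2(q^*,q_\beta),\qquad\beta\in\Theta .
\end{equation}
By a volume argument, $\Theta$ has a $(1/n)$-net of size at most $(1+2Bn)^p$ in the seminorm $\sup_x|x^\top\beta|$, where $x$ ranges over the support of $\mu$. The next lemma is the standard argument of \citet{barron}.

\begin{lemma}\label{lem:net}
Let $n$ independent records have laws $P_i$, with covariate law $\mu$ and arbitrary mechanisms. Let $Q_{i,\beta}$ be the corresponding laws under $q_\beta$. Every random $\hat\beta\in\Theta$ satisfies
\[
E\sum_iH^2(P_i,Q_{i,\hat\beta})\le Cp\log n+\frac12E\sum_i\log\frac{dP_i}{dQ_{i,\hat\beta}}(x_i,o_i).
\]
\end{lemma}

\begin{proof}
Let $Z_\beta=\sum_i\{H^2(P_i,Q_{i,\beta})-\frac12\log(dP_i/dQ_{i,\beta})(x_i,o_i)\}$. Since $e^t(1-t)\le1$, independence gives $Ee^{Z_\beta}\le1$. The expected maximum of $Z_\beta$ over the net is therefore at most $Cp\log n$. Moving to the nearest net point changes $Z_\beta$ by $O(1)$, because log-probabilities are $1$-Lipschitz in the logit.
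\end{proof}

Let $\beta^\circ$ attain $\xi_\Theta$, and write $q^\circ=q_{\beta^\circ}$. Let $(h_{0,i},h_{1,i})$ be the mechanism of record $i$.

\emph{Part (i).} Erase all negative labels, and keep each positive label with probability $h$. Record $i$ now has mechanism $(0,hh_{1,i})$. Let $\hat\beta$ maximize the resulting likelihood over $\Theta$. The expected log-likelihood ratio in Lemma~\ref{lem:net} is at most $\sum_iD(P_i\|Q_{i,\beta^\circ})$. By convexity of $D$, this is at most $\sum_ih_{1,i}\xi=n_+\xi$. Also $H^2(P_i,Q_{i,\beta})\ge hh_{1,i}d^2(q^*,q_\beta)/2$. The lemma and \eqref{eq:hel} give the upper bound.

For the lower bound, let $x$ be uniform on the standard basis, and let $\beta\in\{\pm c\sqrt{p/n_+}\}^p$. By the $\chi^2$ bound and Condition~\ref{c:sources}, changing one sign gives divergence at most $Cc^2h_{1,i}/n_+$ for record $i$. The total is at most $Cc^2$. For small $c$, Assouad's lemma and \eqref{eq:pinsker} give a lower bound of order $p/n_+$.

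\emph{Part (ii).} By \eqref{eq:pinsker} and \eqref{eq:hel}, we have $E|q^*-q^\circ|\le C\sqrt\xi$ and $d^2(q^*,q^\circ)\le C\xi$. It therefore suffices to obtain $E\,d^2(q^\circ,q_{\hat\beta})\le CB\psi\log n$. We use one of two estimators, according to which term attains the minimum in $\psi$. Each criterion is convex and needs to be minimized only to additive error one.

The first estimator minimizes
\[
\sum_i\bigl\{h_{1,i}\log(1+e^{x_i^\top\beta})-\ind(o_i=1)\,x_i^\top\beta\bigr\}.
\]
The expectation of this sum is $n_+\mathcal R(\beta)$, where $\mathcal R(\beta)=E\{\log(1+e^{x^\top\beta})-q^*x^\top\beta\}$. The $i$th summand is bounded by $CB$ and has variance at most $CB^2h_{1,i}$. Bernstein's inequality on the net gives $E\mathcal R(\hat\beta)-\mathcal R(\beta^\circ)\le CB\sqrt{p/n_+}\log n$. Moreover,
\begin{align*}
d^2(q^\circ,q_\beta)&\le\int D\bigl(\mathrm{Ber}(q^\circ)\,\|\,\mathrm{Ber}(q_\beta)\bigr)d\mu\\
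&=\mathcal R(\beta)-\mathcal R(\beta^\circ)+\int(q^*-q^\circ)\,x^\top(\beta-\beta^\circ)\,d\mu ,
\end{align*}
and the last integral is at most $CB\sqrt\xi$.

For the second estimator, keep each positive label with probability $h_{0,i}/h_{1,i}$. Record $i$ is then labeled with probability $h_{0,i}$, independently of $(x_i,y_i)$. Fit ordinary logistic regression over $\Theta$ to the labeled records.

For the analysis, couple $y_i$ with $y_i^\circ\sim\mathrm{Ber}(q^\circ(x_i))$ so that $\Pr(y_i\ne y_i^\circ)\le C\sqrt\xi$. Replacing one revealed $y_i$ by $y_i^\circ$ changes the log-likelihood ratio of $\beta^\circ$ to $\hat\beta$ by at most $2B$. Lemma~\ref{lem:net}, applied to the records with labels $y_i^\circ$, gives
\[
n_-\,E\,d^2(q^\circ,q_{\hat\beta})\le Cp\log n+CBn_-\sqrt\xi .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\lambda=\lfloor\Lambda^{1/14}\rfloor$, and let $n$ be large. Then $\lambda\ge(\log n)^2$, and Condition~\ref{c:lwe} applies to circuits whose size is any fixed power of $n$. Set
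\[
d_0=(\lambda+1)^2,\qquad K=\lambda^4,\qquad\delta=\lambda^{-6}.
\]

We first construct two laws that can be sampled from LWE data. One avoids a region that is linearly separated from the rest of the support. The other visits that region and is dominated by the first everywhere else. The domination is what later lets us replace a hard misspecified population by a correctly specified one.

\begin{lemma}\label{lem:hole}
There are a finite set $\mathcal Z\subset\mathbb Z^\lambda$ and an efficiently computable injection $\phi:\mathcal Z\to\mathbb R^{d_0}\setminus\{0\}$ with $\|\phi\|_1\le1$, and for each $s\in\{\pm1\}^\lambda$ there are laws $P_s^+,P_s^-$ on $\mathcal Z$, a set $\mathcal H_s\subset\mathcal Z$ and a vector $\theta_s$ with $\|\theta_s\|_\infty\le\lambda^5$, such that:
\begin{itemize}
\item[(a)] On the union of the two supports, $\theta_s^\top\phi\le-1$ inside $\mathcal H_s$ and $\theta_s^\top\phi\ge1$ outside it.
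\item[(b)] $P_s^+(\mathcal H_s)=0$, $P_s^-(\mathcal H_s)\ge\delta$, and $P_s^-(z)\le KP_s^+(z)$ for $z\notin\mathcal H_s$.
\item[(c)] For uniform $s$, no circuit of size polynomial in $n$, given independent draws from $P_s^+$ and $P_s^-$, outputs with probability at least $1/2$ a list of sets that contains some $\mathcal E$ with $P_s^-(\mathcal E)-P_s^+(\mathcal E)\ge\delta/2$. Here sets are described by circuits.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.} Put $Q=\lambda^3$. Let $\Gamma$ be the law on $\mathbb Z^\lambda$ with independent coordinates, each a sum of $\lambda$ independent uniform variables on $\{-2Q,\dots,2Q\}$. Let $\mathcal Z$ be its support. For $\ell\in\{Q,\dots,2Q\}$, every nontrivial Fourier coefficient modulo $\ell$ of one summand has modulus at most $\{(4Q+1)\sin(\pi/\ell)\}^{-1}\le1/4$. Hence $\Gamma$ modulo $\ell$ is within $2Q\lambda4^{-\lambda}$ of uniform in total variation.

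Given an LWE sample $(a,b)$, choose $\ell$ uniformly and put $\bar a=\lfloor\ell a\rfloor$. Draw $z$ from $\Gamma$ conditioned on $z\equiv\bar a\pmod\ell$, one coordinate at a time. With $t=s^\top z$,
\[
b=t/\ell+e'\bmod1,\qquad e'=e+s^\top(a-\bar a/\ell),
\]
and $e'$ is independent of $z$ given $\ell$.

Define an ideal experiment by the same equation, with $z\sim\Gamma$ independent of $(\ell,e')$, and with $e$ conditioned on $|e|\le1/80$. In it, $|e'|\le1/40$. Write $\|\cdot\|_{\mathbb T}$ for distance to the nearest integer. In the ideal experiment, let $P_s^+$ be the law of $z$ given $\|b\|_{\mathbb T}\ge1/4$, and let $P_s^-$ be its law given $\|b\|_{\mathbb T}\le1/40$.

Since $t$ is nearly uniform modulo $\ell$, both events have probability at least $1/25$. Rejection sampling with at most $\lambda^2$ LWE samples therefore produces a draw from either law, with total variation error at most $e^{-\lambda}$, without knowledge of $s$.

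\emph{Parts (a) and (b).} Let $\mathcal H_s=\{z:|t|\le Q/10\}$. Acceptance for $P_s^+$ implies $\|t/\ell\|_{\mathbb T}\ge9/40$, so $|t|>Q/5$. Acceptance for $P_s^-$ implies $\|t/\ell\|_{\mathbb T}\le1/20$, so either $|t|\le Q/10$ or $|t|\ge19Q/20$.

Put $\bar z=(1,z/(2Q\lambda))$ and $\phi(z)=(\bar z\otimes\bar z)/d_0$. Then $100t^2/Q^2-2=\theta_s^\top\phi(z)$ for a vector with $\|\theta_s\|_\infty\le400\lambda^2d_0\le\lambda^5$. This proves (a) and the first assertion of (b).

Under $\Gamma$, the variable $t$ is symmetric and unimodal, with $|t|\le2Q\lambda^2$. When $t=0$, acceptance for $P_s^-$ is certain. Hence $P_s^-(\mathcal H_s)\ge\Gamma(t=0)\ge(4Q\lambda^2+1)^{-1}\ge\delta$.

Now let $|t|\ge19Q/20$, and put $u=|t|/(2Q)\ge19/40$. The interval $[u,2u]$ contains a point at distance at least $1/3$ from the integers. Indeed, $u$ itself is such a point if $u\le2/3$, and otherwise the interval is longer than $2/3$. The numbers $|t|/\ell$ cross this interval in steps of at most $|t|/Q^2\le2/\lambda$. So some $\ell$ has $\|t/\ell\|_{\mathbb T}\ge11/40$, and for this $\ell$ acceptance for $P_s^+$ is certain. Thus $P_s^+(z)\ge\Gamma(z)/(Q+1)$, while $P_s^-(z)\le25\,\Gamma(z)$. This completes (b).

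\emph{Part (c).} Suppose that such a circuit exists. Feed it the output of the two rejection samplers. Estimate the difference of probabilities for each listed set from $\lambda^{14}$ fresh draws of each sampler, and accept if some estimate is at least $\delta/4$.

On LWE samples, Hoeffding's inequality gives acceptance with probability at least $1/2-o(1)$. On null samples, $b$ is independent of $(z,\ell)$, so the two samplers have the same law apart from their negligible chance of failure. A union bound over the list then gives acceptance with probability $o(1)$. This contradicts Condition~\ref{c:lwe}.
\end{proof}

\emph{Two nearby populations.} We identify $z$ with the covariate $\phi(z)$. Let $0<\varepsilon\le1/(8K)$, and define
\[
\mu_s=(1-\varepsilon)P_s^++\varepsilon P_s^-,\qquad
q_s^\dagger(z)=\frac{(1-\varepsilon)P_s^+(z)}{\mu_s(z)},\qquad
q_s(z)=\sigma\bigl(\log(1/\varepsilon)\,\theta_s^\top\phi(z)\bigr).
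\]
The population $(\mu_s,q_s^\dagger)$ can be simulated without $s$. With probability $1-\varepsilon$ take $y=1$ and $z\sim P_s^+$, and otherwise take $y=0$ and $z\sim P_s^-$. The population $(\mu_s,q_s)$ is exactly logistic.

By Lemma~\ref{lem:hole}, we have $\mu_s(\mathcal H_s)\le\varepsilon$. On the support of $\mu_s$,
\begin{equation}\label{eq:near}
\begin{aligned}
&q_s^\dagger=0,&&q_s\le\varepsilon&&\text{inside }\mathcal H_s,\\
&q_s^\dagger\ge1-2K\varepsilon,&&q_s\ge1-\varepsilon&&\text{outside }\mathcal H_s .
\end{aligned}
\end{equation}

Compare one record from each population under a mechanism $(h_0,h_1)$ allowed by Condition~\ref{c:sources}. The outcome $1$ contributes at most $h_1\varepsilon^2$ to the squared Hellinger distance inside $\mathcal H_s$, and at most $Ch_1K^2\varepsilon^2$ outside it. The outcome $0$ contributes at most $h_0\sup|q_s-q_s^\dagger|\le2h_0K\varepsilon$. The outcome $?$ contributes nothing if $h_0=h_1$. Otherwise it contributes at most $Ch_1^2K^2\varepsilon^2$, because $\rho\ge1-h_{\max}$. Altogether,
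\begin{equation}\label{eq:record}
H^2\le C(h_1K^2\varepsilon^2+h_0K\varepsilon).
\end{equation}

Similarly, if the true population is $(\mu_s,q_s^\dagger)$, then the target risk of $q_s$ satisfies
\begin{equation}\label{eq:mis}
\KL(q_s)\le CK^2\varepsilon^2 .
\end{equation}
Indeed, inside $\mathcal H_s$ the divergence is $-\log(1-hq_s)\le C\varepsilon$, and outside it the $\chi^2$ bound applies.

\emph{A good predictor separates the two laws.} For a predictor $f$, let $\mathcal E=\{f\le1/2\}$. In either population, \eqref{eq:pinsker} and \eqref{eq:near} give $\KL(f)\ge(h^2/8)\,\mu_s(\mathcal E\triangle\mathcal H_s)$. If $\mu_s(\mathcal E\triangle\mathcal H_s)\le\varepsilon\delta/4$, then $P_s^-(\mathcal E)\ge3\delta/4$ and $P_s^+(\mathcal E)\le\delta/4$. With $c_1=h^2/128$, Markov's inequality yields
\begin{equation}\label{eq:sep}
E\,\KL(\hat f)\le c_1\varepsilon\delta\quad\Longrightarrow\quad\Pr\{P_s^-(\mathcal E)-P_s^+(\mathcal E)\ge\delta/2\}\ge3/4 .
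\end{equation}

Write $\psi_0=\min\{\sqrt{p/n_+},\,p/n_-\}\in[1/n,1]$. For a small constant $c_2$, choose
\[
K\varepsilon=\begin{cases}c_2\sqrt\xi,&\sqrt\xi>\psi_0,\\ c_2\psi_0/d_0,&\sqrt\xi\le\psi_0 .\end{cases}
\]
In both cases $\varepsilon\ge\psi\lambda^{-7}$. Therefore $c_1\varepsilon\delta\ge\psi/\Lambda$ and $\|\log(1/\varepsilon)\theta_s\|_\infty\le\lambda^6\le\Lambda$. Suppose, for a contradiction, that the procedure has expected risk at most $c_1\varepsilon\delta$ for every population with $\|x\|_1\le1$ and $\xi_\Theta\le\xi$. In the simulations below, all numerical parameters are built into the circuit, accurately enough that the total sampling error is $o(1)$.

\emph{Case $\sqrt\xi>\psi_0$.} Use the population $(\mu_s,q_s^\dagger)$, padding the covariate with zeros. By \eqref{eq:mis}, it has $\xi_\Theta\le\xi$ when $c_2$ is small. The records of every domain can be simulated from draws of $P_s^\pm$. So \eqref{eq:sep} contradicts Lemma~\ref{lem:hole}(c).

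\emph{Case $\sqrt\xi\le\psi_0$.} Take $J=\lfloor p/d_0\rfloor\ge p/(2d_0)$ disjoint blocks of coordinates, with independent uniform secrets $s_1,\dots,s_J$. To draw from the population, choose a block $j$ uniformly, draw $(z,y)$ from $(\mu_{s_j},q_{s_j})$, and place $\phi(z)$ in block $j$ with zeros elsewhere. This population is logistic with coefficients in $\Theta$, so $\xi_\Theta=0$.

The risk is the average of the conditional risks on the blocks. We can therefore fix a block $j$, and the secrets of all other blocks, so that the expected conditional risk on block $j$ is at most $c_1\varepsilon\delta$ when $s=s_j$ is uniform. The implication \eqref{eq:sep} then applies to the restriction of $\hat f$ to this block.

A circuit can simulate the other blocks from their known secrets. In block $j$ it uses $(\mu_s,q_s^\dagger)$ in place of $(\mu_s,q_s)$. Each record falls in that block with probability $1/J$. By \eqref{eq:record} and subadditivity, the squared Hellinger distance between the true and simulated data sets is at most
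\[
\frac CJ\bigl(n_+K^2\varepsilon^2+n_-K\varepsilon\bigr)\le\frac{2Cd_0}{p}\left(\frac{c_2^2p}{d_0^2}+\frac{c_2p}{d_0}\right)\le4Cc_2 .
\]
For small $c_2$, their total variation distance is at most $1/8$ for every $s$. On the simulated data, the procedure thus yields a separating set with probability at least $5/8-o(1)$. This again contradicts Lemma~\ref{lem:hole}(c).

Finally, suppose that the procedure uses $O(\log n)$ bits of side information. Run it with every possible value and list the resulting sets. The list has polynomial length and includes the output for the correct value, so Lemma~\ref{lem:hole}(c) still gives a contradiction. \qed

\end{document}
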